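\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{bm,amsmath,amssymb,amsthm}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\capa}{\mathcal{C}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Optimal amplitude-limited weak signals in autoregressive noise
of order $m$ can require period $2^{m-o(m)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the leading term of the capacity of a channel with additive
Gaussian autoregressive noise of order $m$, as the input amplitude
tends to zero. This term is found by matching the input covariances to
the Fisher information matrix, and it is known that a binary signal of
period at most $2^m$ gives the best match. We show that the exponent
of this bound is sharp. For every large $m$ there is a noise, with
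spectrum flat to within a factor of three, for which all optimal
periodic signals have period at least $2^{m-O(\sqrt m\log^2m)}$.
Equivalently, ground states of a translation-invariant Ising chain
with pair interactions of range $m$ and no field can be forced to have
such periods. We also prove that deciding whether the leading
coefficient of the capacity reaches a given rational number is
PSPACE-complete when the noise is part of the problem instance. Both
results concern the exact optimum; a relative error $\varepsilon$ can
always be reached with period $\lceil m/\varepsilon\rceil$.
\end{abstract}

\maketitle

\section{Introduction}

The capacity of an amplitude-limited channel is seldom known in closed
form, even for white Gaussian noise \cite{smith}. The problem
simplifies for weak signals. Kostal \cite{kostal}, continuing joint
work with Lansky \cite{koslan}, wrote the leading term of the mutual
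information in terms of the Fisher information matrix and the input
covariance matrix. He maximized it by giving each input correlation
the sign of the corresponding element of the Fisher matrix. This
yields an explicit capacity formula, and in his examples with memory
the optimal signal is constant or alternating. He also observed, with
an example in a footnote, that the required signs can be incompatible,
and left the optimum undetermined in that case. We ask how complicated
this optimum can be.

An upper bound is known for channels of memory $m$. Soriaga, Pfister
and Siegel \cite{sps} showed that the weak-signal limit of a binary
channel with intersymbol interference is determined by a simple cycle
in a graph with $2^m$ vertices; see also \cite{pfister}. The same
bound on the period is classical for ground states of spin chains
\cite{bundaru,radin}. If arbitrary interactions among $m+1$ spins are
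allowed, the bound is attained by rewarding the windows of a de Bruijn
sequence. A Fisher matrix, however, supplies only pair interactions.
It has $m$ relevant parameters, and it sees a signal only through its
autocorrelation. We know of no earlier exponential lower bound on the
period under this restriction.

In this paper we show that pair interactions can force the period
$2^{m-o(m)}$. We also show that the exact weak-signal capacity is
PSPACE-hard to compute. Unless ${\rm P}={\rm PSPACE}$, no formula that
can be evaluated in polynomial time extends the one in \cite{kostal}
to all autoregressive noises.

Several of our tools are standard. Orlin \cite{orlin} proved
PSPACE-completeness of periodically specified problems, and
computations have been encoded in translation-invariant models with
larger local alphabets \cite{gi,watson}. Logical gates can be written
as quadratic penalties when every pair of variables has its own
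coupling \cite{rosenberg,gu}. Sets with distinct differences have been
used to embed graphs in circulant ones \cite{codenotti}, and shifts of
finite type have been encoded, with a dilation, in tilings of the
integers \cite{coven}. Dilated encodings lose at least a constant
factor in the exponent of the period. The main new step here avoids
this loss. A single quadratic condition turns the signal into a
circulating memory, in which almost every symbol stores one bit.

\section{Capacity and Fisher information}

The response to the input $\Theta_t$ is
\begin{equation}
R_t=\Theta_t+Z_t,\qquad |\Theta_t|\le\Delta ,
\label{eq:channel}
\end{equation}
and there is no feedback. The noise $Z$ is a stationary zero-mean
Gaussian process with spectral density $1/j(\omega)$, where
\begin{equation}
j(\omega)=\sum_{k=-m}^{m}J_ke^{ik\omega}>0,\qquad
J_{-k}=J_k\in\mathbb R ,\qquad m\ge1 .
\end{equation}
These are the autoregressive processes of order at most $m$, denoted
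AR($m$). The normalization is such that $j=1$ gives white noise of
unit variance. The capacity, in nats per channel use, is
\begin{equation}
\capa(\Delta)=\limsup_{T\to\infty}\frac1T
\sup I(\Theta_1,\dots,\Theta_T;R_1,\dots,R_T).
\end{equation}

The Fisher information matrix $\mathbf J$ is the inverse of the noise
covariance matrix. Apart from two $m\times m$ corners, its elements
are $J_{i-k}$. The approximation of \cite{kostal} is
$I\approx\frac12\operatorname{tr}(\mathbf J\mathbf C_{\bm\Theta})$,
where $\mathbf C_{\bm\Theta}$ is the input covariance matrix. For a
periodic signal $\Delta x_t$, sent with a random sign, this amounts to
$\Delta^2G(x)/2$ per channel use, where
\begin{equation}
G(x)=\sum_{k=-m}^mJ_k\av{x_tx_{t+k}}
\label{eq:G}
\end{equation}
and $\av{\cdot}$ is the average over $t$. For a stationary random
process, $G$ is defined with the expectation in place of this average.
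We write
\begin{equation}
\kappa=\sup\{G(x):\ x\text{ periodic},\ |x_t|\le1\},
\end{equation}
and call a signal \emph{optimal} if $|x_t|\le1$ and $G(x)=\kappa$. A
signal is \emph{binary} if its values are $\pm1$. For binary signals,
$-G$ is the energy density of an Ising chain with pair interactions of
range $m$ in zero field, so the optimal signals are its ground states.

\section{Optimal weak signals}

\subsection{Small amplitude limit}

The following facts are essentially those of \cite{sps}. Appendix~A
gives a proof, since we need the explicit error bounds.

\begin{prop}\label{prop}
For every Gaussian AR($m$) noise:

(a) some binary signal of period at most $2^m$ is optimal;

(b) for every $L$, some binary signal of period $L$ has
$G(x)\ge(1-m/L)\kappa$;

(c) for every $\Delta>0$,
\begin{equation}
\frac{\kappa\Delta^2}{2}\left(1-3\Delta\sqrt{m\kappa}\right)
\le\capa(\Delta)\le\frac{\kappa\Delta^2}{2}.
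\label{eq:cap}
\end{equation}
\end{prop}

Sign matching gives the value $\sum_k|J_k|$. This equals $\kappa$
exactly when some binary signal satisfies $x_{t+k}=\sgn(J_k)x_t$ for
all $t$ and all $k$ with $J_k\ne0$. In that case a period of at most
$2m$ suffices.

The signs can conflict already for $m=2$. Take $J_0=1$ and
$J_1=-J_2=1/8$, and put $\varrho_k=\av{x_tx_{t+k}}$. Binary signals
satisfy $\varrho_2\ge2\varrho_1-1$ and $\varrho_2\ge-1$, hence
$\varrho_1-\varrho_2\le1$. So $\kappa=5/4$, attained by repeating
$+,+,-,-$, whereas $\sum_k|J_k|=3/2$.

\subsection{Limits of covariance matching}

\begin{thm}\label{thm:period}
There is a constant $\gamma$ such that the following holds for all
sufficiently large $m$, with
\begin{equation}
L_m=2^{\,m-\gamma\sqrt m\log^2m}.
\end{equation}
There is a Gaussian AR($m$) noise with $1/2\le j(\omega)\le3/2$, whose
coefficients $J_k$ are rational with a common denominator at most
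$m^\gamma$, such that every signal with $|x_t|\le1$ and period
$L\le L_m$ satisfies
\begin{equation}
G(x)\le\kappa-\frac{1}{m^\gamma L}.
\label{eq:loss}
\end{equation}
Moreover, every optimal stationary process is binary and gives each
word of length $m$ probability at most $1/L_m$.
\end{thm}

By Proposition~\ref{prop}(a), the leading term $m$ of the exponent is
the best possible. By Proposition~\ref{prop}(b), the loss in
Eq.~(\ref{eq:loss}) is the largest possible up to a factor polynomial
in $m$, for all $L\le L_m$ simultaneously.

\begin{thm}\label{thm:pspace}
Given a list of rational numbers $J_0,\dots,J_m$ with
$1/2\le j(\omega)\le3/2$ and a rational number $\kappa_0$, it is
PSPACE-complete to decide whether $\kappa\ge\kappa_0$. Given such a
list, a rational $\Delta$ in binary and an integer $d$ in unary, it is
PSPACE-hard to compute $\capa(\Delta)$ to within $2^{-d}$.
\end{thm}

\section{Construction of the channels}

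\subsection{Penalties}

A \emph{penalty} of range at most $r$ is a function of a periodic real
sequence of the form
\begin{equation}
H(y)=h_*+\sum_{k=0}^{r}h_k\av{y_ty_{t+k}},
\end{equation}
with integer coefficients. Its size is $\|H\|=|h_*|+\sum_k|h_k|$. A
nonzero penalty of range at most $m$ defines an AR($m$) noise by
\begin{equation}
J_0=1,\qquad J_{\pm k}=-\frac{h_k}{4\|H\|}\quad(1\le k\le m).
\label{eq:noise}
\end{equation}
Then $1/2\le j\le3/2$, and for binary $x$
\begin{equation}
G(x)=\kappa_0-\frac{H(x)}{2\|H\|},\qquad
\kappa_0=1+\frac{h_*+h_0}{2\|H\|}.
\label{eq:GH}
\end{equation}
If $x$ is binary with period $L$, then $LH(x)$ is an integer. Thus
\begin{equation}
H(x)>0\quad\Longrightarrow\quad H(x)\ge1/L .
\label{eq:integer}
\end{equation}
Our task is to construct nonnegative penalties with prescribed zeros.

\subsection{Signals that carry a computation}

For a binary sequence $y$ put $e_t=(y_{t+1}-y_t)/2$. A \emph{wall} is
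a time $t$ with $e_t\ne0$, and a \emph{gap} is the distance between
consecutive walls. The signs $e_t$ of consecutive walls alternate. We
encode symbols by displacing the walls from a periodic pattern.

Fix once and for all an odd integer $\lambda>10^{10}$, and define for
$\tau=0,\dots,11$
\begin{equation}
\lambda_\tau=\lambda+30\cdot4^\tau,\qquad
o_\tau=\sum_{\sigma<\tau}\lambda_\sigma,\qquad
\Lambda=\sum_{\sigma=0}^{11}\lambda_\sigma .
\end{equation}
We choose $\lambda$ so that $\lambda_{10}$ is prime. The number
$\Lambda$ is even. It is coprime to $\lambda_{10}$, because
$0<|\Lambda-12\lambda_{10}|<\lambda$.

Let $g\ge11$ be odd. A binary sequence is \emph{framed} if, after a
shift of time, its walls are exactly
\begin{equation}
t_{f,\tau}=g(\Lambda f+o_\tau)+2s_{f,\tau},\qquad
f\in\mathbb Z,\quad0\le\tau\le11,
\label{eq:walls}
\end{equation}
with $s_{f,\tau}\in I_\tau$, where
\begin{equation}
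I_0=I_1=\{0\},\qquad
I_{2a}=I_{2a+1}=\{2a-1,2a\}\ \ (1\le a\le4),\qquad
I_{10}=I_{11}=\{9,\dots,g-1\}.
\end{equation}
We call $f$ the frame, $\tau$ the type and $s_{f,\tau}$ the offset of
the wall. Each frame holds four bits and two nonnegative integers,
\begin{equation}
(c_f,\,c'_f,\,b_f,\,b'_f,\,u_f,\,v_f)=
(s_{f,2}-1,\,s_{f,4}-3,\,s_{f,6}-5,\,s_{f,8}-7,\,
s_{f,10}-9,\,s_{f,11}-9).
\end{equation}

A \emph{controller} is a circuit of two-input AND gates and NOT gates,
whose output wires are distinct from its input wires. Its inputs are a
state word and one guess bit. Its outputs are the next state, a flag,
and two \emph{addresses} $u,v$, written with at most
$\lceil\log_2g\rceil$ bits each. A \emph{run} is a sequence of
evaluations of the circuit, indexed by steps $k\in\mathbb Z$, in which
every flag is $1$ and each step receives the state produced by the
previous one.

Let the controller have $w$ wires. Choose integers
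$0=p_1<\dots<p_w<w^3$ greedily, each being the least nonnegative
integer not of the form $p+p'-p''$ with $p,p',p''$ already chosen. For
an integer $K\ge2w^3$, the differences $p_i-p_{i'}$ with $i\ne i'$ are
then distinct and nonzero modulo $K$. A framed sequence \emph{carries}
a run if, for a suitable choice of frame $0$,
\begin{itemize}
\item $c_f=c'_f$, and this bit is $1$ exactly when $K$ divides $f$;
\item $b_f=b'_f$, and this bit is the value of wire $i$ at step $k$ if
$f=kK+p_i$, and is $0$ in all other frames;
\item $(u_f,v_f)$ is the pair of addresses of step $k$ if $f=kK$, and
is $(0,0)$ in all other frames.
\end{itemize}
The offsets of types $3,5,7,9$ may take any values in their sets
$I_\tau$.

\begin{lem}\label{lem:controller}
For a controller and integers $g,K$ as above, there is a penalty $H$
of range at most $4g\Lambda K$ and size $(gK)^{O(1)}$, computable in
time $(gK)^{O(1)}$, with the following property. Every periodic binary
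$y$ has $H(y)\ge0$, and equality holds if and only if $y$ or its time
reversal is framed and carries a run.
\end{lem}

The proof is in Appendix~B.

\subsection{Complexity of the capacity}

We prove Theorem~\ref{thm:pspace} first. By
Proposition~\ref{prop}(a), the inequality $\kappa\ge\kappa_0$ can be
verified by guessing at most $2^m$ symbols of a period one at a time.
Only the first and the latest $m$ symbols, the length and a running
sum need to be stored. The problem therefore lies in nondeterministic
polynomial space, which equals PSPACE \cite{savitch}.

For hardness, take a deterministic polynomial-space machine that
always halts, together with an input. Encode its configurations by
$\sigma$ bits, and let halting configurations be fixed by the
transition map. The state of the controller consists of a
configuration and a counter modulo $2^\sigma$, which increases by one
at each step. Normally the configuration advances by one transition
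and the flag is $1$. When the counter equals $2^\sigma-1$, the flag
instead tells whether the configuration is accepting, and the
configuration is reset to the initial one. Both addresses are always
zero. This circuit has polynomial size. It has a periodic run if the
machine accepts, and no run otherwise.

Apply Lemma~\ref{lem:controller} with $g=11$ and $K=2w^3$, put
$m=4g\Lambda K$, and define the noise by Eq.~(\ref{eq:noise}). If the
machine accepts, then $\kappa=\kappa_0$. Otherwise
Proposition~\ref{prop}(a) and Eqs.~(\ref{eq:GH})
and~(\ref{eq:integer}) give
\begin{equation}
\kappa\le\kappa_0-\frac{2^{-m}}{2\|H\|}.
\end{equation}
This proves the first statement. For the second, take
$\Delta=2^{-m}/(100m\|H\|)$. Since $\kappa\le3/2$,
Eq.~(\ref{eq:cap}) shows that $2\capa(\Delta)/\Delta^2$ differs from
$\kappa$ by less than $2^{-m}/(10\|H\|)$. Polynomially many binary
digits of $\capa(\Delta)$ thus separate the two cases. \qed

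\subsection{The signal as a circulating memory}

A framed sequence stores few bits per symbol. To prove
Theorem~\ref{thm:period} we therefore apply
Lemma~\ref{lem:controller} to a sliding sum of the signal. Let $N$ be
odd, let $x$ be periodic and binary, and put
\begin{equation}
y_t=x_t+x_{t+1}+\dots+x_{t+N-1},\qquad
\widetilde H(x)=(\|H\|+1)\av{y_t^2-1}+H(y).
\label{eq:sliding}
\end{equation}
This is a penalty in $x$, of range at most $N+4g\Lambda K$ and size
$O(N^2\|H\|)$. Each $y_t$ is odd. With $\bar y_t=\sgn y_t$ we have
\begin{equation}
|y_ty_{t+k}-\bar y_t\bar y_{t+k}|=|y_ty_{t+k}|-1
\le\tfrac12(y_t^2-1)+\tfrac12(y_{t+k}^2-1),
\end{equation}
and therefore
\begin{equation}
\widetilde H(x)\ge\av{y_t^2-1}+H(\bar y)\ge0 .
\end{equation}
It follows that $\widetilde H(x)=0$ exactly when $y$ is binary and, up
to time reversal, is framed and carries a run.

Suppose that this is the case. After reversing and shifting $x$ if
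necessary, the walls of $y$ are given by Eq.~(\ref{eq:walls}), and
step $k$ of the run belongs to frame $kK$. From
Eq.~(\ref{eq:sliding}),
\begin{equation}
x_{t+N}-x_t=y_{t+1}-y_t=2e_t .
\label{eq:flip}
\end{equation}
Regard the residues modulo $N$ as \emph{cells}. The cell $t\bmod N$
holds $x_t$ just before time $t$ and $x_{t+N}$ just after it. By
Eq.~(\ref{eq:flip}), its content changes exactly when $t$ is a wall.
All walls of even type write the same sign, which we call \emph{full}.
Walls of odd type write the opposite sign, \emph{empty}. So an even
wall must find its cell empty and fills it, and an odd wall must find
its cell full and empties it. A wall thus tests the memory as well as
changing it.

Let $K$ be a power of two, let $\nu\ge1$ be an integer, and take
\begin{equation}
n=\Lambda K\nu+\lambda_{10},\qquad N=ng .
\label{eq:n}
\end{equation}
Then $n$ is odd and coprime to $\Lambda K$. Since $g$ is odd, every
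cell is uniquely of the form $gB+2s$, with $B\in\mathbb Z_n$ and
$0\le s<g$. We call $B$ its \emph{block} and, for $s\ge9$, we call
$s-9$ its address. The wall $(f,\tau)$ acts on block
$\Lambda f+o_\tau$. Hence each type visits each block exactly once in
any $n$ consecutive frames. By Eq.~(\ref{eq:n}),
\begin{equation}
\Lambda(f+K\nu)+o_{11}=\Lambda f+o_{10}+n .
\label{eq:sameblock}
\end{equation}
So the block visited by type $10$ in frame $f$ receives its next visit
of type $11$ in frame $f+K\nu$. This precedes its next visit of type
$10$, since $K\nu<n$.

Give the controller a clock in $\mathbb Z_n$ that advances by one at
each step. Since $\Lambda K$ is invertible modulo $n$, the blocks can
be renumbered so that the address $u$ acts on block $i$ when the clock
shows $i$. By Eq.~(\ref{eq:sameblock}), the address $v$ acts on block
$i$ when the clock shows $i+\nu$. For $\alpha,\beta\ge1$, define the
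instruction ${\rm MOVE}(i,\alpha,\beta)$ as follows:
\begin{quote}
Wait until the clock shows $i$ and output $u=\alpha$. Then wait until
it shows $i+\nu$ and output $v=\beta$.
\end{quote}
Instructions are executed one after another, and all other addresses
output by the controller are zero. The instruction fills the empty
cell with address $\alpha$ in block $i$, and then empties the full
cell with address $\beta$. Nothing else changes a cell whose address
is positive.

The controller reads a cell with address $\alpha\ge2$ by using its
guess bit. If it guesses ``empty'', it executes
${\rm MOVE}(i,\alpha,\alpha)$. If it guesses ``full'', it executes
${\rm MOVE}(i,1,\alpha)$ and then ${\rm MOVE}(i,\alpha,1)$. Either
procedure restores the memory, and either is consistent with
Eq.~(\ref{eq:flip}) only if the guess is correct. Conversely, the
correct guess can always be carried out if the cell with address $1$
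is empty.

\subsection{A counter that fills the memory}

Write $g=2\mu+23$ with $\mu\ge1$. The cells of a block are of three
kinds:
\begin{itemize}
\item $11$ service cells, namely those with $s\le8$ and those with
addresses $0$ and $1$;
\item $2\mu$ data cells, with addresses $2,\dots,2\mu+1$;
\item $12$ spare cells.
\end{itemize}
Write the data of a block as a word, with $1$ for full and $0$ for
empty. The controller repeats the following pass forever.
\begin{enumerate}
\item Read all data cells. Set the flag to $0$ unless every block has
exactly $\mu$ full data cells.
\item Replace the word in block $0$ by its lexicographic successor
among the words with $\mu$ ones. If it was the last such word, replace
it by the first and carry to block $1$, and so on. A carry out of the
last block is dropped.
\end{enumerate}
The successor is obtained by replacing the suffix $01^a0^{a'}$, where
$a\ge1$ and $a'\ge0$, by $10^{a'+1}1^{a-1}$. The controller finds $a$
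and $a'$ by reading. It moves the first of these ones one place to the
left. If $a'>0$, it then moves the other $a-1$ ones $a'$ places to the
right, starting with the rightmost. The last word $1^\mu0^\mu$ is
changed to $0^\mu1^\mu$ by $\mu$ moves of the same kind.

If $n,g\le m$, this program needs a bounded number of counters of
$O(\log m)$ bits, and a bounded number of additions and comparisons
per step. The circuit thus has $w=O(\log m)$ wires, uniformly in $n$,
$g$ and $\nu$. We implement every inner loop with a counter that moves
monotonically through a fixed range, and give flag $0$ to states with
a value out of range. Each wait lasts at most $n$ steps. Hence every
run, whatever its state at a given step, later begins a new pass.

\subsubsection{Every zero of the penalty has a long period}

Let $x$ be binary with period $L$ and $\widetilde H(x)=0$. From the
beginning of a pass onwards, all readings in the run are correct. The
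flag is never $0$, so each block has $\mu$ full data cells. Successive
passes then go through all $\binom{2\mu}{\mu}^n$ such contents of the
data cells. The content of the memory just before time $t$ is
determined by $t\bmod N$ and $(x_t,\dots,x_{t+N-1})$. Therefore
$LN\ge\binom{2\mu}{\mu}^n$. Since
$\binom{2\mu}{\mu}\ge2^{2\mu}/g$, we obtain
\begin{equation}
\log_2L\ge N-n(23+\log_2g)-\log_2N .
\label{eq:long}
\end{equation}

\subsubsection{The penalty has a zero}

Execute the program from the beginning of a pass, with $0^\mu1^\mu$ in
every block and with the cells of address $1$ empty. Let every guess
be correct, and set unused guess bits to zero. The execution never
fails and has finitely many states, so it enters a cycle. Repeating
the cycle in both directions gives a periodic run in which every
instruction is legal.

This run fixes all offsets in Eq.~(\ref{eq:walls}) except those of
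types $\tau=3,5,7,9$. Give each wall of such a type the offset of the
latest wall of type $\tau-1$ in the same block. We claim that every
cell is now visited alternately by even and odd walls, or not at all.
For $s\le8$ this holds because types $2a$ and $2a+1$ visit each block
alternately, and the second repeats the offset of the first. For the
other cells, consider the two visits paired by
Eq.~(\ref{eq:sameblock}). Either both have address $0$, or they form
one legal instruction. This proves the claim.

We can therefore define a periodic binary $x$ by letting $x_t$ be the
content of cell $t\bmod N$ just before time $t$, with full equal to
$+1$. The data cells hold their values from the execution. Other cells
that are never visited, which include all spare cells, may hold
arbitrary constant values. The sliding sum $y$ rises by $2$ at even
walls, falls by $2$ at odd walls and is otherwise constant. So it
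takes two odd values that differ by $2$.

At the beginning of a pass the data cells sum to zero, and the service
cells sum to an odd number of modulus at most $11n$. The spare cells
can be given any even sum between $-12n$ and $12n$. We choose this sum
so that the two values of $y$ are $-1$ and $1$. Then $y$ is framed and
carries the run, and $\widetilde H(x)=0$.

\subsubsection{Choice of the parameters}

Given a large $m$, first fix the bound $w=O(\log m)$ and a power of
two $K=\Theta(\log^3m)$ with $K\ge2w^3$. Choose $\nu$ so that
$n=\Theta(\sqrt m\log m)$ in Eq.~(\ref{eq:n}). Let $g$ be the largest
odd integer with $g(n+4\Lambda K)\le m$, so that
$g=\Theta(\sqrt m/\log m)$. Then $\widetilde H$ has range at most $m$
and size $m^{O(1)}$, and
\begin{equation}
m-N\le4g\Lambda K+2(n+4\Lambda K)=O(\sqrt m\log^2m).
\end{equation}
By Eq.~(\ref{eq:long}), every binary zero of $\widetilde H$ has period
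greater than $L_m$, provided that $\gamma$ is large enough.

Define the noise by Eq.~(\ref{eq:noise}), applied to $\widetilde H$.
The penalty is nonnegative on binary signals and has a zero, so
$\kappa=\kappa_0$. For binary signals of period $L\le L_m$,
Eq.~(\ref{eq:loss}) follows from Eqs.~(\ref{eq:GH})
and~(\ref{eq:integer}). It extends to all signals with $|x_t|\le1$,
because $G$ is a convex function of the $L$ values in a period.

Finally, let $X$ be a stationary process with $|X_t|\le1$ and
$G(X)=\kappa$. Replace the $X_t$ by conditionally independent signs
with means $X_t$. This increases $G$ by $J_0(1-\mathbb EX_0^2)$. As
shown in Appendix~A, the law of $m+1$ consecutive symbols of a binary
stationary process is a mixture of uniform laws on simple cycles, so
that its value of $G$ is at most $\kappa$. Hence $X$ is binary, and
every cycle in its mixture is optimal. Each of these cycles passes
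through more than $L_m$ distinct words of length $m$, once each. This
proves Theorem~\ref{thm:period}. \qed

\section{Conclusions}

For Gaussian autoregressive noise, the Fisher information matrix does
determine the leading term of the amplitude-limited capacity. When its
signs are compatible, that term is the explicit sum found in
\cite{kostal}. In general the optimum is PSPACE-hard to compute, and
the largest period that AR($m$) noise can require is $2^{m-o(m)}$. To
leading order in the exponent, pair interactions can thus force ground
states as long as those of arbitrary interactions of the same range.
Neither a nearly singular noise spectrum nor exponentially precise
coefficients are needed.

The construction is asymptotic, and we have not tried to make its
large constants small. It says nothing about typical noises. We also
do not know whether the term $\sqrt m\log^2m$ in the exponent can be
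replaced by a power of $\log m$.

\appendix

\section{Proof of Proposition~\ref{prop}}

By the Fej\'er--Riesz theorem,
$j(\omega)=|\sum_{k=0}^ma_ke^{ik\omega}|^2$ for a real polynomial
$\sum_ka_kz^k$ without zeros in the closed unit disk. Write
$(a*x)_t=\sum_ka_kx_{t-k}$. The variables $(a*Z)_t$ are standard
normal, and each is independent of the noise before time $t$. Also
\begin{equation}
G(x)=\av{(a*x)_t^2}.
\end{equation}
This is convex in $x$, so for each period the maximum is attained by a
binary signal.

Consider the de Bruijn graph, whose vertices and edges are the binary
words of lengths $m$ and $m+1$. Give each edge the corresponding
weight $(a*x)_t^2$. The edge frequencies of a periodic binary signal,
or the edge probabilities of a stationary binary process, form a
circulation of total mass one. Such a circulation is a mixture of
uniform laws on simple cycles, as one sees by removing cycles one at a
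time. So $\kappa$ is the largest mean weight of a simple cycle, which
proves (a).

For each $r\ge1$, averaging along an optimal signal gives a binary
word $\xi$ of length $m+r$ whose $r$ edges have total weight at least
$r\kappa$. Repeating $\xi$ proves (b) for $L=m+r$, since all weights
are nonnegative. For $L\le m$, (b) is trivial.

For the upper bound in (c), the mutual information is at most the mean
Kullback--Leibler divergence of the conditional law of the response
from the law of the noise. This equals
\begin{equation}
\frac12\,\mathbb E\,\bm\Theta^{\sf T}\mathbf J\bm\Theta
=\frac12\,\mathbb E\sum_{t=m+1}^T(a*\Theta)_t^2+O(1)
\le\frac{\kappa\Delta^2T}{2}+O(1),
\end{equation}
where the $O(1)$ terms are bounded as $T\to\infty$. The inequality
follows from convexity and the decomposition of a walk into simple
cycles and a simple path.

For the lower bound, send consecutive copies of $\Delta\xi$ with
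independent uniform signs. Filter the response by $a$ and keep the
last $r$ outputs of each copy. This gives independent binary-input
Gaussian channels, with signal-to-noise ratio at least
$\rho=r\kappa\Delta^2$. Let $W$ be standard normal. Each of these
channels transmits at least
\begin{equation}
\rho-\mathbb E\ln\cosh(\rho+\sqrt\rho\,W)\ge\frac{\rho(1-\rho)}{2}
\end{equation}
nats, because $\ln\cosh z\le z^2/2$. Hence
$\capa(\Delta)\ge\frac12\kappa\Delta^2(1-m/r-r\kappa\Delta^2)$. Take
$r=\lceil\sqrt{m/\kappa}/\Delta\rceil$. If $\Delta\sqrt{m\kappa}\le1$,
then $m/r+r\kappa\Delta^2\le3\Delta\sqrt{m\kappa}$. Otherwise the
lower bound in Eq.~(\ref{eq:cap}) is negative. \qed

\section{Proof of Lemma~\ref{lem:controller}}

We impose six conditions in succession. Each of them can be expressed
through pair correlations wherever the earlier ones hold. The next
lemma combines such conditions while keeping the weights polynomial.

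A \emph{rule} assigns to each binary sequence $y$ nonnegative integers
$\phi_t$, $t\in\mathbb Z$, in a way that commutes with shifts. The
rule \emph{holds} at $t$ if $\phi_t=0$.

\begin{lem}\label{lem:weights}
Let $\phi^1,\dots,\phi^6$ be rules. For each $i$, let $q^i_t$ be the
shift by $t$ of a fixed polynomial in $y$ with only constant and
quadratic terms. Suppose that, for all binary $y$, we have
$|\phi^i_t-q^i_t|\le M$ for all $t$, and
\begin{equation}
\Big|\sum_{t\in A}(\phi^i_t-q^i_t)\Big|\le M
\label{eq:ends}
\end{equation}
for every finite interval $A$ on which $\phi^1,\dots,\phi^{i-1}$ hold.
Then $Q=\sum_i(2M+1)^{6-i}\av{q^i_t}$ is nonnegative on periodic
binary sequences, and vanishes exactly when all the rules hold
everywhere.
\end{lem}

\begin{proof}
The times at which a rule preceding $\phi^i$ fails have density at
most $V_i=\sum_{l<i}\av{\phi^l_t}$. Apply the pointwise bound at these
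times, and Eq.~(\ref{eq:ends}) to the intervals between them. If there
are no such times, apply Eq.~(\ref{eq:ends}) to arbitrarily long
intervals. In both cases
$|\av{q^i_t}-\av{\phi^i_t}|\le2MV_i$. In particular, $Q=0$ if all the
rules hold everywhere. Since
\begin{equation}
(2M+1)^{6-l}-2M\sum_{i>l}(2M+1)^{6-i}=1,
\end{equation}
we also get $Q\ge\sum_l\av{\phi^l_t}$.
\end{proof}

Below, all the quantities $\phi^i_t$ and $q^i_t$ are bounded by
$(gK)^{O(1)}$ and depend only on symbols within distance $O(gK)$ of
$t$. For each $i$ we show that their sums over an interval $A$, on
which the earlier rules hold, agree except for terms within distance
$O(gK)$ of the ends of $A$. This gives Eq.~(\ref{eq:ends}) with an
integer $M=(gK)^{O(1)}$.

\subsection{Enforcing the frames}

Put $\ell=g\lambda$. Every gap of a framed sequence is odd and lies
between $\ell$ and $2\ell$.

\emph{Rule 1.} Let
\begin{equation}
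\phi^1_t=q^1_t=\sum_{k=0}^{\ell-1}e_{t+k}^2
-\Big(\sum_{k=0}^{\ell-1}e_{t+k}\Big)^2 .
\end{equation}
As the signs of the walls alternate, a window with $r$ walls gives the
value $r-(r\bmod2)$. The rule says that all gaps are at least $\ell$.

\emph{Rule 2.} Let $\phi^2_t=0$ if there are consecutive walls
$t'\le t<t''$ whose gap is odd and less than $2\ell$, and let
$\phi^2_t=1$ otherwise. Put
\begin{equation}
q^2_t=1+\sum e_{t'}e_{t''},
\end{equation}
where the sum is over all $t'\le t<t''$ with $t''-t'$ odd and less
than $2\ell$. Where Rule~1 holds, two walls closer than $2\ell$ are
consecutive and have opposite signs. So $q^2_t=\phi^2_t$ away from the
ends of $A$.

Where Rules~1 and~2 hold, all gaps are odd, and consequently
\begin{equation}
|e_te_{t+k}|=(-1)^ke_te_{t+k}.
\label{eq:count}
\end{equation}
Pairs of walls at any given distance are now counted by a quadratic
polynomial in $y$.

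\emph{Rule 3.} Let $\mathcal D$ be the set of distances that occur
between walls of framed sequences. Let $\phi^3_t$ be the sum of
$|e_te_{t+k}|$ over $1\le k\le g\Lambda$ with $k\notin\mathcal D$, and
define $q^3_t$ by Eq.~(\ref{eq:count}).

Framed sequences and their reversals obey Rules~1--3. We now show the
converse. A multiset of types, with $r$ elements in total and at most
three copies of each, has sum
\begin{equation}
\sum\lambda_\tau=r\lambda+30\sum4^\tau .
\label{eq:sums}
\end{equation}
By uniqueness of expansions in base $4$, and since
$30\cdot4^{12}<\lambda/2$, the sums of different such multisets differ
by at least $30$. Every element of $\mathcal D$ up to $g\Lambda$ is
within $2g$ of $g$ times the sum over a cyclic interval of types.

Suppose that Rules~1--3 hold. Each gap is then within $2g$ of exactly
one number $g\lambda_\tau$, and we call $\tau$ its type. A sum of two
or three consecutive gaps is within $6g$ of $g$ times the
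sum~(\ref{eq:sums}) of their types. It also belongs to $\mathcal D$.
Since $6+2<30$, these types form a cyclic interval without repetition.
Hence consecutive types differ by $\pm1$ modulo $12$, and the
direction never changes. Reversing time if necessary, we may assume
that the types increase. Give each wall the type of the gap that
follows it.

The distance between two walls at most $11$ gaps apart is within $22g$
of $g$ times the sum of the intervening $\lambda_\tau$. Since
$22+2<30$, it must be a distance that occurs in a framed sequence
between walls of these same two types, the same number of gaps apart.
As $I_0=I_1=\{0\}$, the distance from type $0$ to the next type $1$ is
exactly $g\lambda_0$, and the distance from there to the next type $0$
is exactly $g(\Lambda-\lambda_0)$. So the walls of type $0$ are spaced
by $g\Lambda$. Measuring every other wall from the preceding wall of
type $0$ gives Eq.~(\ref{eq:walls}) with $s_{f,\tau}\in I_\tau$.

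This argument is local. If Rules~1--3 hold only on an interval, it
shows that $y$ agrees there with a framed sequence or its reversal,
except within distance $2g\Lambda$ of the ends.

\subsection{Enforcing the computation}

Call a sum over the frames of a framed sequence \emph{visible} if, up
to terms at the ends of the interval, it equals
\begin{equation}
\sum_t\ \sum_{1\le k<4g\Lambda K}\eta(k)\,|e_te_{t+k}| ,
\label{eq:visible}
\end{equation}
where the weights $\eta(k)\in\frac12\mathbb Z$ have size $(gK)^{O(1)}$
and do not depend on the sequence. The expression~(\ref{eq:visible})
is unchanged by time reversal. By Eq.~(\ref{eq:count}), it provides a
polynomial $q_t$ as required in Lemma~\ref{lem:weights}.

The signed distance from the wall $(f,\tau)$ to the wall
$(f+d,\tau')$ is
\begin{equation}
g(\Lambda d+o_{\tau'}-o_\tau)+2(s_{f+d,\tau'}-s_{f,\tau}).
\end{equation}
By Eq.~(\ref{eq:sums}), the numbers $\Lambda d+o_{\tau'}-o_\tau$ with
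$\tau\ne\tau'$ are at least $30$ apart from each other and from the
multiples of $\Lambda$. For walls of different types, the distance
therefore determines $d$, both types and the difference of the
offsets. Consequently
\begin{equation}
\sum_fF(s_{f+d,\tau'}-s_{f,\tau})
\end{equation}
is visible whenever $\tau\ne\tau'$, $|d|<2K$, and $F(z)$ is $1$, $z$
or $z^2$, and its weights are integers. Taking $\tau=0$ gives the sums
of $1$, of any offset and of its square. The identity
$2ss'=s^2+s'^2-(s-s')^2$ then gives the sums of products of two
offsets of \emph{different} types, less than $2K$ frames apart.

Each remaining rule assigns a nonnegative integer to a frame. We
attach it to the time $t$ of the wall of type $0$ in that frame,
numbering the frames in the direction in which the types increase. We
do this only if Rules~1--3 hold at all times within $10g\Lambda K$ of
$t$. At all other times the value is zero.

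\emph{Rule 4} assigns $(c_f-c'_f)^2+(b_f-b'_f)^2$. Its sum is visible.
Where it holds, we may replace $c_fc_{f+d}$ by $c_fc'_{f+d}$, and
$b_fb_{f+d}$ by $b_fb'_{f+d}$. The sums of these products are
therefore visible as well.

\emph{Rule 5} assigns
\begin{equation}
\Big(1-\sum_{d=0}^{K-1}c_{f+d}\Big)^2
+c_f\!\!\sum_{\substack{0\le d<K\\ d\notin\{p_1,\dots,p_w\}}}\!\!b_{f+d}
+(1-c_f)(u_f+v_f).
\end{equation}
Its sum is visible where Rule~4 holds. All three terms are
nonnegative. The first vanishes for all $f$ exactly when $c_f=1$ on
one residue class modulo $K$ and nowhere else. Number the frames so
that this is the class of $0$. The other terms then say that $b_f=0$
outside the classes of $p_1,\dots,p_w$, and that $u_f=v_f=0$ outside
the class of $0$.

\emph{Rule 6} assigns $c_f\Pi_f$, where $\Pi_f$ is defined as follows.
Put $z_i=b_{f+p_i}$ and $z_i^+=b_{f+K+p_i}$. Then $\Pi_f$ is the sum
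of
\begin{itemize}
\item $z_iz_{i'}-2(z_i+z_{i'})z_l+3z_l$ for each AND gate with inputs
$i,i'$ and output $l$, which is the penalty of \cite{rosenberg};
\item $(z_i+z_l-1)^2$ for each NOT gate with input $i$ and output $l$;
\item $(z_i^+-z_l)^2$ for each state bit, with input wire $i$ and
output wire $l$;
\item $1-z_l$ for the wire $l$ that holds the flag;
\item $(u_f-\sum_a2^az_{l_a})^2$, where the wires $l_a$ hold the
binary digits of the first address, and the analogous term for $v_f$.
\end{itemize}
Each term is a nonnegative integer, and vanishes exactly when its
condition is met.

It remains to see that the sum of $c_f\Pi_f$ is visible where
Rules~4 and~5 hold. There $c_fu_f=u_f$ and $c_fv_f=v_f$. Also, every
bit equals its square. After these substitutions, the only cubic
monomials left are $c_fb_{f+p_i}b_{f+dK+p_l}$ with $i\ne l$ and
$d\in\{0,1\}$. Since the differences of the $p_i$ are distinct modulo
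$K$, two nonzero bits $b$ at signed frame distance $dK+p_l-p_i$ must
lie in the classes of $p_i$ and $p_l$, respectively. Thus, up to terms
at the ends,
\begin{equation}
\sum_fc_fb_{f+p_i}b_{f+dK+p_l}=\sum_fb_fb_{f+dK+p_l-p_i},
\end{equation}
which is visible. The remaining monomials are single variables, their
squares, or products of variables of different types, so their sums
are visible too.

The six rules hold everywhere exactly when $y$ or its reversal is
framed and carries a run. The coefficients of the $q^i_t$ lie in
$\frac18\mathbb Z$. With $Q$ from Lemma~\ref{lem:weights}, the penalty
$H=8Q$ therefore has integer coefficients, range at most
$4g\Lambda K$ and size $(gK)^{O(1)}$. The formulas above compute it in
time $(gK)^{O(1)}$. \qed

\end{document}
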